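# Graded samplets and the limits of kernel matrix compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse one orthonormal basis can make the matrices of all asymptotically smooth kernels at high accuracy. Consider $N$ points in a fixed dimension $d$ and a spectral or Frobenius tolerance $\exp(-N^{1/d})\le\varepsilon\le N^{-a}$, with $a>0$ fixed, and set $p=\log(1/\varepsilon)$. We construct samplets whose number of vanishing moments decreases towards the root. On every point set, they retain $\mathcal O(Np^d)$ entries for $d\ge2$ and $\mathcal O(Np\log(2+\log(N/p)))$ entries for $d=1$. For quasi-uniform points and a sufficiently small radius parameter of the kernel class, no orthonormal basis does better in the worst case, even if the retained entries depend on the kernel. In the same setting, for $d\ge2$ and a Frobenius tolerance $\varepsilon\le1/N$, the optimal work of a sparse Cholesky factorization without cancellation has the order $N^{3-3/d}p^3$.

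## 1. Introduction

Multiscale bases turn the dense matrices of nonlocal operators into nearly sparse ones. Beylkin, Coifman and Rokhlin [5] gave two such representations. The standard form is a change of basis and has $\mathcal O(N\log N)$ entries, whereas the non-standard form avoids the logarithm by means of a redundant system. Samplets, introduced by Harbrecht and Multerer [12] on the basis of [23], see also [1], make the standard form available for kernel matrices on scattered data. The outcome is an ordinary sparse matrix, which can be passed to a direct solver.

Positive definiteness of the compressed matrix is guaranteed once the error $\varepsilon$ is below the smallest eigenvalue. For Matérn kernels on quasi-uniform points, this eigenvalue decays algebraically in $N$. Hence, the dependence on $p=\log(1/\varepsilon)$ matters. For a fixed cut-off parameter, the estimates in [12] call for $q+1\sim p$ vanishing moments. The published bound on the number of entries is $\mathcal O(m_q^2N\log N)$ with $m_q=\binom{q+d}{d}$, see [12] and the later works [2, 3]. Even for leaves of size $m_q$, the interactions of samplets with their ancestors amount to the order $Np^d\log(N/p^d)$. In comparison, $\mathcal H^2$-matrices store $\mathcal O(Np^d)$ numbers [6]. We ask whether an orthonormal basis has to pay the additional factor.

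In this article, we answer this question for $\exp(-N^{1/d})\le\varepsilon\le N^{-a}$. A cluster at height $j$ above the leaves receives only about $p/(j+1)$ vanishing moments, and a larger near field makes up for the loss. These *graded samplets* retain
$$
\mathcal O\Big(Np^d\sum_{j=0}^{J}(j+1)^{-d}\Big)
$$
entries on every point set, where $J\le\log_2(N/p^d)$ is the depth of the tree. The sum is bounded for $d\ge2$ and harmonic for $d=1$. We prove that this count, including the harmonic sum, is optimal among all kernel-independent orthonormal bases on quasi-uniform points. For $\varepsilon=N^{-a}$, the optimal number of entries thus has the order
$$
N\log^dN\quad(d\ge2),\qquad N\log N\log\log N\quad(d=1).
$$
In particular, an orthonormal basis can match the storage bound of $\mathcal H^2$-matrices precisely if $d\ge2$.

The second step in [12] is a Cholesky factorization in nested dissection order, following [11]. Here, no improvement is possible. For $d\ge2$ and a Frobenius tolerance $\varepsilon\le1/N$, every orthonormal basis and every ordering lead in the worst case to a dense triangular block of order at least a multiple of $N^{1-1/d}p$. Samplets of constant degree attain the resulting bound on the work.

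Several ingredients have predecessors. Variable orders are used by Sauter [20] and, for wavelets in non-standard form, by Tausch [22]. There, the order grows towards the root. Near fields which widen on coarse levels appear in [8], where linear complexity is reached at discretization accuracy, see also [13] for interpolets. That notion of accuracy is different from a small matrix error. For elliptic Green's functions, [21] provides approximate Cholesky factors with $\mathcal O(N\log N\log^d(N/\varepsilon))$ entries.

The closest lower bound known to us is due to Cheon and Shader [7]: an orthogonal matrix with one full column has at least the order of $N\log N$ nonzero entries. It concerns exact zeros and a single vector, while we need approximate zeros and spaces whose numerical rank depends on the scale. We sum over random subsets of all densities, an idea used by Pippenger for superconcentrators [18]. Lower bounds on the fill-in of a given graph are classical [9, 14, 16]. The passage from subspaces to vertex sets has an exact counterpart in the theory of dimension expansion [15].

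Our lower bounds concern the worst case over the kernel class of [12], with radius parameter $r\le1/(8\sqrt d)$. The hard kernels are positive semidefinite and may depend on the points, the tolerance and the basis. No claim is made for an individual kernel, whose matrix is diagonal in its own eigenbasis.

Section 2 fixes the setting. Graded samplets are constructed in Section 3 and applied to kernel matrices in Section 4. The lower bounds on the sparsity follow in Sections 5 and 6. Section 7 treats the factorization, and Section 8 concludes.

## 2. Kernel matrices

Let $X\subset\Omega:=[0,1)^d$ consist of $N\ge2$ distinct points. We identify signed measures on $X$ with vectors in $\mathbb R^X$, and functions with their vectors of values on $X$. The Euclidean norm is written $|\cdot|$.

**Definition 2.1.** For $r>0$, the class $\mathcal A_r$ consists of all symmetric kernels $\mathcal K\colon\Omega\times\Omega\to[-1,1]$ which are smooth off the diagonal and satisfy
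$$
|\partial_x^\alpha\partial_y^\beta\mathcal K(x,y)|\le\frac{(|\alpha|+|\beta|)!}{(r|x-y|)^{|\alpha|+|\beta|}}\qquad\text{for all }\alpha,\beta\text{ and }x\ne y.\tag{2.1}
$$
Its continuous and positive semidefinite members form the class $\mathcal A_r^+$.

This is the asymptotic smoothness of [12], with the leading constant normalized to one. Given an orthonormal basis $\Sigma$ of $\mathbb R^X$, we set
$$
\mathbf K:=[\mathcal K(x,y)]_{x,y\in X},\qquad\mathbf K^\Sigma:=[\sigma^\top\mathbf K\sigma']_{\sigma,\sigma'\in\Sigma}.
$$

**Definition 2.2.** Let $h:=N^{-1/d}$. The set $X$ is *quasi-uniform* with constant $\gamma\ge1$ if its points have mutual distances at least $h/\gamma$ and every half-open axis-parallel cube of side $\gamma h$ in $\Omega$ meets $X$.

We fix $a>0$ and assume throughout that
$$
\exp(-N^{1/d})\le\varepsilon\le N^{-a}.\tag{2.2}
$$
Hence, $p:=\log(1/\varepsilon)$ satisfies $a\log N\le p\le N^{1/d}$. We abbreviate
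$$
\Lambda:=\begin{cases}\log\big(2+\log(N/p)\big),&d=1,\\ 1,&d\ge2.\end{cases}
$$
The constants in $\lesssim$, $\sim$ and $\mathcal O$ depend only on $d,r,a$ and, where quasi-uniformity is assumed, on $\gamma$. The same applies to the phrase "for large $N$".

## 3. Construction of graded samplets

### 3.1. Cluster tree

Dyadic cubes are half-open, and $\ell(Q)$ denotes the side of $Q$. We sort $X$ in Morton order [17], that is, lexicographically by the sequence of dyadic cubes which contain a point. Then $X\cap Q$ is an interval of this order for every dyadic cube $Q$. Set
$$
\bar p:=\log_2(N^2/\varepsilon)\sim p,\qquad J:=\max\{0,\lfloor\log_2(N/\bar p^{\,d})\rfloor\}.
$$
Note that $2^J\le N/p^d$ and $J+1\le\bar p$.

Halving the sorted list $J$ times, as evenly as possible, gives a balanced binary cluster tree. The *height* of a cluster is its distance to the leaves. There are $2^{J-j}$ clusters of height $j$, and each leaf has between $2$ and $2\bar p^{\,d}+1$ points. Let $Q_\nu$ be the smallest dyadic cube which contains the cluster $\nu$.

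**Lemma 3.1.** *Let $Q$ be a dyadic cube and $\eta>0$. At each height, only $\mathcal O((1+\eta)^d)$ clusters $\nu'$ satisfy both $\ell(Q_{\nu'})\ge\ell(Q)$ and $\operatorname{dist}(\nu',Q)<\eta\,\ell(Q)$.*

*Proof.* Cover the $\eta\,\ell(Q)$-neighborhood of $Q$ in $\Omega$ by $\mathcal O((1+\eta)^d)$ dyadic cubes of side $\ell(Q)/2$. Each cluster in question meets one of these cubes and is not contained in it. The clusters of one height are disjoint intervals of the Morton order. At most two of them can meet a given interval without lying inside it. ∎

### 3.2. Multiscale hierarchy

To the height $j$, we assign the degree $q_j$ and the cut-off parameter $\eta_j$ given by
$$
q_j+1:=\Big\lceil\frac{2d\bar p}{j+1}\Big\rceil,\qquad\eta_j:=\frac d{2r}\,2^{(j+1)/(2d)}.
$$
They are balanced such that
$$
\Big(\frac d{2r\eta_j}\Big)^{q_j+1}\le2^{-\bar p}=\frac\varepsilon{N^2}.\tag{3.1}
$$

For a cluster $\nu$ of height $j$, let $V_\nu\subset\mathbb R^\nu$ consist of the restrictions to $\nu$ of all polynomials of total degree at most $q_j$. Set $W_\nu:=\mathbb R^\nu$ if $\nu$ is a leaf, and $W_\nu:=V_{\nu_1}\oplus V_{\nu_2}$ if $\nu$ has the sons $\nu_1,\nu_2$. Since $q_j$ is nonincreasing, we have $V_\nu\subset W_\nu$.

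The *graded samplets* of $\nu$ are any orthonormal basis of $W_\nu\ominus V_\nu$. To the root, we also assign an orthonormal basis of $V_X$.

**Theorem 3.2.** *These vectors form an orthonormal basis of $\mathbb R^X$. A cluster of height $j$ carries $\mathcal O((p/(j+1))^d)$ of them, and its samplets annihilate all polynomials of degree at most $q_j$. Once the basis is set up, the basis transform and its inverse cost $\mathcal O(Np^d)$ operations.*

*Proof.* By induction on the height, $\mathbb R^\nu$ is the orthogonal sum of $V_\nu$ and the spaces $W_{\nu'}\ominus V_{\nu'}$ for all clusters $\nu'\subset\nu$. This gives the basis property. The vanishing moments hold by definition.

We have $\dim W_\nu\lesssim p^d$ for leaves, and $\dim W_\nu\le2(q_{j-1}+1)^d\lesssim(p/(j+1))^d$ otherwise. The transform applies one orthogonal matrix of order $\dim W_\nu$ per cluster, at a total cost of $\mathcal O(2^Jp^{2d})$. ∎

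**Remark 3.3.** The QR construction of [12] already sorts the vectors of a cluster by their number of vanishing moments. Grading amounts to passing fewer of them on to the father.

## 4. Compression of kernel matrices

It suffices to use the vanishing moments of one of the two basis elements.

**Lemma 4.1.** *Let $\sigma$ be a unit vector which is supported in a dyadic cube $Q$ and annihilates all polynomials of degree at most $q$. Let $\sigma'$ be a unit vector whose support has distance at least $\eta\,\ell(Q)>0$ from $Q$. Then every $\mathcal K\in\mathcal A_r$ satisfies*
$$
|\sigma^\top\mathbf K\sigma'|\le N\Big(\frac d{2r\eta}\Big)^{q+1}.
$$

*Proof.* For $y\in\operatorname{supp}\sigma'$, expand $\mathcal K(\cdot,y)$ to degree $q$ about the center $x_0$ of $Q$. By (2.1) and the multinomial theorem, the remainder at $x\in Q$ is at most
$$
\sum_{|\alpha|=q+1}\frac{|(x-x_0)^\alpha|}{\alpha!}\,\frac{(q+1)!}{(r\eta\,\ell(Q))^{q+1}}=\Big(\frac{\|x-x_0\|_1}{r\eta\,\ell(Q)}\Big)^{q+1}\le\Big(\frac d{2r\eta}\Big)^{q+1}.
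$$
The Taylor polynomial is annihilated by $\sigma$, and $\|\sigma\|_1\|\sigma'\|_1\le N$. ∎

We call $\nu'$ *near* a cluster $\nu$ of height $j$ if
$$
\ell(Q_{\nu'})\ge\ell(Q_\nu)\quad\text{and}\quad\operatorname{dist}(\nu',Q_\nu)<\eta_j\,\ell(Q_\nu).
$$
The matrix $\mathbf K^\Sigma_\varepsilon$ retains an entry of $\mathbf K^\Sigma$ if one of its two clusters is near the other. All other entries are set to zero. This pattern does not depend on the kernel.

**Theorem 4.2.** *Let $X$ be arbitrary, assume (2.2), and let $\Sigma$ be the graded samplet basis. The pattern has $\mathcal O(Np^d\Lambda)$ entries, and $\|\mathbf K^\Sigma-\mathbf K^\Sigma_\varepsilon\|_F\le\varepsilon$ for all $\mathcal K\in\mathcal A_r$.*

*Proof.* Consider a discarded entry with clusters $\nu,\nu'$, labeled such that $\ell(Q_\nu)\le\ell(Q_{\nu'})$. If $\nu$ has height $j$, then $\operatorname{dist}(\nu',Q_\nu)\ge\eta_j\ell(Q_\nu)$. In particular, $\nu$ is not the root, so its basis elements are samplets. By Lemma 4.1 and (3.1), the entry has modulus at most $\varepsilon/N$. This proves the error bound.

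By Lemma 3.1, only $\mathcal O(2^{j/2})$ clusters of each height $j'$ are near a given cluster of height $j$. In view of Theorem 3.2, the number of retained entries is at most a multiple of
$$
\sum_{j=0}^J2^{J-j}p^d\,2^{j/2}\sum_{j'=0}^J\Big(\frac p{j'+1}\Big)^d\lesssim Np^d\sum_{j'=0}^J(j'+1)^{-d}\lesssim Np^d\Lambda.\qquad∎
$$

## 5. Lower bounds I: arbitrary dimension

In this section and the next, $X$ is quasi-uniform, $r\le1/(8\sqrt d)$, and $N$ is large. The orthonormal basis $\Sigma$ is arbitrary. It need not be local or hierarchical.

**Definition 5.1.** Let $s\ge1$. The basis $\Sigma$ is *$s$-compressing* if, for every $\mathcal K\in\mathcal A_r^+$, there is a matrix $\mathbf S$ with at most $s$ nonzero entries such that $\|\mathbf K^\Sigma-\mathbf S\|_F\le\varepsilon\sqrt N$.

This error bound is implied by an error $\varepsilon$ in either the spectral or the Frobenius norm.

### 5.1. Random kernels

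A *bump* with center $z_0\in\mathbb R^d$ and width $w$ is an entire function $f$ on $\mathbb C^d$ which is real on $\mathbb R^d$ and satisfies
$$
|f(z)|\le\exp\big((4|\operatorname{Im}z|^2-|\operatorname{Re}z-z_0|^2)/w^2\big).
$$
A *test system of size $m$* is a finite family of bumps $f_{I,k}$ of a common width $w$. For each $I$, it contains at most $m$ bumps, which share a center $z_I$. The centers have mutual distances at least $w/2$. We associate to it the weights
$$
\omega_\sigma(I):=\sum_k\langle\sigma,f_{I,k}\rangle^2,\qquad v(\sigma,\sigma'):=\sum_I\omega_\sigma(I)\,\omega_{\sigma'}(I).
$$

**Lemma 5.2.** *For every test system of size $m$, there is a random kernel with values in $\mathcal A_r^+$ such that*
$$
\mathbb P\Big(|\sigma^\top\mathbf K\sigma'|\le\lambda\sqrt{v(\sigma,\sigma')}\Big)\le C_0m^2\lambda
$$
*whenever $\lambda>0$ and $v(\sigma,\sigma')>0$. Here, $C_0$ depends only on $d$.*

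*Proof.* With independent coefficients $\xi$, uniformly distributed in $[0,1]$, set
$$
\mathcal K(x,y):=\frac{c_0}{m^2}\sum_{I,k,l,\pm}\xi_{I,k,l,\pm}\,(f_{I,k}\pm f_{I,l})(x)\,(f_{I,k}\pm f_{I,l})(y).
$$
This kernel is symmetric, positive semidefinite and entire.

Let $t:=|x-y|$, and let $(z,z')$ lie in the closed polydisc of radius $t/(8\sqrt d)$ about $(x,y)$. Then $|\operatorname{Re}z-\operatorname{Re}z'|\ge3t/4$, and therefore
$$
|\operatorname{Re}z-z_I|^2+|\operatorname{Re}z'-z_I|^2\ge\tfrac9{32}t^2,\qquad4|\operatorname{Im}z|^2+4|\operatorname{Im}z'|^2\le\tfrac4{32}t^2.
$$
It follows that $|f_{I,k}(z)f_{I,l}(z')|\le\exp(-|\operatorname{Re}z-z_I|^2/(2w^2))$. Since the centers are separated, the sum of these bounds over $I$ is bounded in terms of $d$. For a suitable $c_0=c_0(d)$, we thus have $|\mathcal K|\le1$ on the polydisc. Cauchy's estimates yield (2.1).

The entry $\sigma^\top\mathbf K\sigma'$ is a linear form $\langle c,\xi\rangle$. For fixed $I$, write $g_k=\langle\sigma,f_{I,k}\rangle$ and $g'_k=\langle\sigma',f_{I,k}\rangle$. Then
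$$
\sum_{k,l,\pm}(g_k\pm g_l)^2(g'_k\pm g'_l)^2\ge2\sum_{k,l}(g_kg'_l+g_lg'_k)^2\ge4\,\omega_\sigma(I)\,\omega_{\sigma'}(I).
$$
Hence, $|c|\ge2c_0\sqrt{v(\sigma,\sigma')}/m^2$. By Ball's theorem [4], every hyperplane section of a unit cube has volume at most $\sqrt2$. The density of $\langle c,\xi\rangle$ is therefore at most $\sqrt2/|c|$, which gives the claim. ∎

The next lemma removes the dependence of the pattern on the kernel.

**Lemma 5.3.** *If $\Sigma$ is $s$-compressing, then every test system of size $m$ admits a set $\Pi\subset\Sigma\times\Sigma$ with*
$$
|\Pi|\le4s,\qquad\sum_{(\sigma,\sigma')\notin\Pi}v(\sigma,\sigma')\le16\,C_0^2m^4N\varepsilon^2.
$$

*Proof.* Put $\tau:=N\varepsilon^2/s$ and $\lambda:=1/(2C_0m^2)$. Every realization of the random kernel satisfies
$$
\sum_{\sigma,\sigma'}\min\{(\sigma^\top\mathbf K\sigma')^2,\tau\}\le s\tau+N\varepsilon^2=2N\varepsilon^2.
$$
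Each squared entry is at least $\lambda^2v(\sigma,\sigma')$ with probability at least $1/2$. Taking expectations gives $\sum\min\{\lambda^2v,\tau\}\le4N\varepsilon^2$. Choose $\Pi:=\{\lambda^2v>\tau\}$. ∎

### 5.2. Cells

The kernel class contains arbitrary interactions of range $bh$, provided their amplitude is exponentially small in $b$.

**Lemma 5.4.** *There is $C_1=C_1(d,\gamma)$ with the following property. If $b\ge1$, $x\in X$ and $|x-z_0|\le2\sqrt d\,bh$, then some bump with center $z_0$ and width $\sqrt b\,h$ equals $e^{-C_1b}$ at $x$ and vanishes on $X\setminus\{x\}$.*

*Proof.* Rescale such that $h=1$, and let $\psi(z):=\prod_{k=1}^d(\sin z_k/z_k)^{d+1}$. For real $y$, we have $|\psi(y)|\le\|y\|_\infty^{-d-1}$. For a large $\tau=\tau(d,\gamma)$, the matrix $\Psi:=[\psi(\tau(y-y'))]_{y,y'\in X}$ thus has unit diagonal and off-diagonal absolute row sums at most $1/2$. The absolute row sums of $\Psi^{-1}$ are then at most $2$. Consequently,
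$$
g(z):=\sum_{y\in X}(\Psi^{-1})_{x,y}\,\psi(\tau(z-y))
$$
equals one at $x$, vanishes on the rest of $X$, and obeys $|g(z)|\le2e^{C|\operatorname{Im}z|}$ with $C=C(d,\gamma)$.

Since $C|\operatorname{Im}z|\le3|\operatorname{Im}z|^2/b+C^2b/12$, the function
$$
\tfrac12e^{-C^2b/12}\,g(z)\exp\Big(-\frac1b\sum_{k=1}^d(z_k-z_{0,k})^2\Big)
$$
is a bump of width $\sqrt b$. Its value at $x$ is at least $\frac12e^{-(C^2/12+4d)b}$. It remains to scale it down. ∎

For a constant $0<\theta\le1/2$, we set
$$
M:=\lceil N^{1/d}/(\theta p)\rceil\ge2,\qquad b:=N^{1/d}/M\in[\theta p/2,\theta p],
$$
and divide $\Omega$ into $M^d$ cubic *cells* of side $bh$. As $b\to\infty$ with $N$, the number $|B|$ of points in a cell $B$ is comparable to $b^d$, with constants depending only on $d$ and $\gamma$.

The proofs below involve finitely many bounds of the form $e^{Cb}$, where $C$ depends only on $d$ and $\gamma$. We dominate all of them by a single quantity $E:=e^{C_2b}$ with $C_2=C_2(d,\gamma)\ge1$. Afterwards, we fix $\theta:=1/(100\,C_2)$. Thus,
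$$
b\sim p,\qquad E\le\varepsilon^{-1/100}.\tag{5.1}
$$

Let $\mu_\sigma(B):=\sum_{x\in X\cap B}\sigma(x)^2$. Orthonormality gives
$$
\sum_B\mu_\sigma(B)=1,\qquad\sum_\sigma\mu_\sigma(B)=|B|.\tag{5.2}
$$
We apply Lemma 5.4 to every point, with $z_0$ the center of its cell. This yields a test system with $\omega_\sigma(B)=e^{-2C_1b}\mu_\sigma(B)$. If $\Sigma$ is $s$-compressing, Lemma 5.3 provides a set $\Pi_0$ such that
$$
|\Pi_0|\le4s,\qquad\sum_{(\sigma,\sigma')\notin\Pi_0}\ \sum_B\mu_\sigma(B)\mu_{\sigma'}(B)\le EN\varepsilon^2.\tag{5.3}
$$

**Theorem 5.5.** *Let $X$ be quasi-uniform, $r\le1/(8\sqrt d)$ and $N$ large, and assume (2.2). Every $s$-compressing orthonormal basis satisfies $s\ge Nb^d/8\gtrsim Np^d$.*

*Proof.* By (5.2), each inner sum in (5.3) is at most one. The total over all pairs is $\sum_B|B|^2\ge N^2/M^d=Nb^d$. Hence, $4s\ge Nb^d-EN\varepsilon^2\ge Nb^d/2$. ∎

## 6. Lower bounds II: one dimension

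Let $d=1$, so that $N=bM$. Let $\Sigma$ be $s$-compressing and write $s=\chi Nb$. Theorem 5.5 gives $\chi\ge1/8$ and $s\ge N$. Our goal is $\chi\gtrsim\Lambda$. Since $E\gtrsim p^2\gtrsim p\Lambda$, we may assume throughout this section that
$$
4s\le NE.\tag{6.1}
$$

We first show that the basis elements have small supports on average. Next, we show that few of them represent the smooth functions of a given scale. Orthogonality then forces many elements of intermediate size, and the $i$-th scale contributes a multiple of $1/i$ to $\chi$.

### 6.1. Supports

We say that $\sigma$ *touches* the cell $B$ if
$$
\sum_{\sigma':(\sigma,\sigma')\in\Pi_0}\mu_{\sigma'}(B)\ge|B|/2.
$$
Let $t_\sigma$ be the number of cells touched by $\sigma$, and let $e_\sigma$ be the sum of $\mu_\sigma(B)$ over all other cells.

**Lemma 6.1.** *We have $\sum_\sigma t_\sigma\lesssim\chi N$ and $\sum_\sigma e_\sigma\le EN\varepsilon^2$.*

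*Proof.* Sum the defining inequality over all touching pairs $(\sigma,B)$. By (5.2), this gives $\frac12\min_B|B|\sum_\sigma t_\sigma\le|\Pi_0|\le4\chi Nb$, which is the first claim.

If $\sigma$ does not touch $B$, then the $\mu_{\sigma'}(B)$ with $(\sigma,\sigma')\notin\Pi_0$ sum to more than $|B|/2\ge1$. The second claim therefore follows from (5.3). ∎

### 6.2. Smooth functions

From now on, $i$ is an integer with
$$
4\gamma\le i\le\min\{b,\log_{16}M\}.\tag{6.2}
$$
We write $\sigma_Y$ for the restriction of $\sigma$ to the points in a set $Y$.

**Lemma 6.2.** *There are a set $U\subset\Sigma$ with $|U|\le\sqrt{5\chi}\,4^{-i}N$ and at least $M/4$ cells $B$ for which $\sum_{\sigma\in U}\sigma_B\sigma_B^\top$ has at least $b/i$ eigenvalues of size at least $1/(4E^2)$.*

*Proof.* *Step 1: the test system.* Form $\lfloor M/16^i\rfloor$ disjoint intervals $I$, each made of $16^i$ consecutive cells. They cover at least $M/2$ cells and have the length $L:=16^ibh$. Let $z_I$ be the midpoint of $I$ and $m:=\lceil b/i\rceil$. By (6.2), we have $m\le2b/i\le\lfloor b/\gamma\rfloor\le|B|$ for every cell, and $16^ib\le E$. Define
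$$
f_{I,k}(z):=e^{-b}\zeta^k\exp(-2b\zeta^2),\qquad\zeta:=(z-z_I)/L,\quad0\le k<m.
$$
From $|\zeta|^k\le e^{b|\zeta|}\le e^{b+b|\zeta|^2}$, we get
$$
|f_{I,k}(z)|\le\exp\big(3b(\operatorname{Im}\zeta)^2-b(\operatorname{Re}\zeta)^2\big).
$$
These functions thus form a test system of size $m$ and width $L/\sqrt b$.

Let $\mathbf F_I\in\mathbb R^{N\times m}$ contain their values on $X$, and let $\mathbf F:=[\mathbf F_I]_I$. The absolute column sums of $\mathbf F$ are $\mathcal O(16^ib)$, and its absolute row sums are $\mathcal O(m)$. By the Schur test,
$$
\|\mathbf F\|_2^2\le E.\tag{6.3}
$$

*Step 2: the rank on a cell.* Let $B\subset I$. By taking every $\lfloor|B|/m\rfloor$-th point of $B$, we find $m$ nodes whose $\zeta$-coordinates lie in $[-\frac12,\frac12]$ and are spaced at least $\Delta:=c/(16^im)$ apart, where $c=c(\gamma)\in(0,1]$. Consider a polynomial in $\zeta$ of degree less than $m$ which is bounded by one at the nodes. By Lagrange's formula, the moduli of its coefficients sum to at most
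$$
\sum_{k=0}^{m-1}\frac{(2/\Delta)^{m-1}}{k!\,(m-1-k)!}=\frac{(4/\Delta)^{m-1}}{(m-1)!}\le\Big(\frac{4e\,16^i}c\Big)^m\le e^{Cb}.
$$
The last step uses $im\le2b$. Moreover, $e^{-b}\exp(-2b\zeta^2)\ge e^{-3b/2}$ on $I$. Consequently,
$$
|(\mathbf F_Ig)_B|^2\ge|g|^2/E\qquad\text{for all }g\in\mathbb R^m.\tag{6.4}
$$

*Step 3: the set $U$.* Lemma 5.3 gives a set $\Pi$ of at most $4s$ pairs, outside of which the weights $v$ sum to at most $EN\varepsilon^2$. Let $U$ consist of all $\sigma$ with $\omega_\sigma(I)\ge\sqrt\varepsilon$ for some $I$. Assign each $\sigma\in U$ to one such interval, and let $n_I$ be the number of elements assigned to $I$.

Any two elements assigned to the same interval satisfy $v(\sigma,\sigma')\ge\varepsilon$. Hence, $\sum_In_I^2\le4s+EN\varepsilon\le5s$. The Cauchy–Schwarz inequality yields
$$
|U|\le\sqrt{5sM/16^i}=\sqrt{5\chi}\,4^{-i}N.
$$

*Step 4: the projection error.* Let $\mathbf P$ be the orthogonal projection onto the span of $U$, and set
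$$
y_I:=\|\mathbf F_I-\mathbf P\mathbf F_I\|_F^2=\sum_{\sigma\notin U}\omega_\sigma(I).
$$
For $\sigma\notin U$, (6.3) gives $v(\sigma,\sigma')\le\sqrt\varepsilon\sum_I\omega_{\sigma'}(I)\le E\sqrt\varepsilon$. With (6.1), we obtain
$$
\sum_Iy_I^2=\sum_{\sigma,\sigma'\notin U}v(\sigma,\sigma')\le EN\varepsilon^2+4sE\sqrt\varepsilon\le2NE^2\sqrt\varepsilon.
$$
At most $32NE^4\sqrt\varepsilon$ intervals therefore have $y_I>1/(4E)$. By (5.1), they contain at most $32ME^5\sqrt\varepsilon\le M/4$ cells.

At least $M/4$ cells $B$ thus lie in an interval $I$ with $y_I\le1/(4E)$. Let $\mathbf R$ denote the restriction to such a cell. By (6.4), all $m$ singular values of $\mathbf R\mathbf P\mathbf F_I$ are at least $1/(2\sqrt E)$. By (6.3), the matrix $\mathbf R\mathbf P$ then has $m$ singular values of size at least $1/(2E)$. The claim follows from $\mathbf R\mathbf P\mathbf R^\top=\sum_{\sigma\in U}\sigma_B\sigma_B^\top$. ∎

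### 6.3. Summation over the scales

**Lemma 6.3.** *Every $i$ in the range (6.2) satisfies*
$$
\frac N{4i}\le(1+\sqrt{5\chi})\,2^{-i}N+\sum_\sigma\min\{2^i,2^{-i}t_\sigma^2\}.
$$

*Proof.* Select each of the cells from Lemma 6.2 independently with probability $2^{-i}$. Let $n$ be the number of selected cells and $Y$ their union. Let $U'$ consist of $U$ and all elements which touch at least two selected cells. Since $\Sigma$ is an orthonormal basis,
$$
\mathbf G:=\sum_{\sigma\in U'}\sigma_Y\sigma_Y^\top=\operatorname{Id}-\sum_{\sigma\notin U'}\sigma_Y\sigma_Y^\top.
$$
The first expression shows that $\operatorname{rank}\mathbf G\le|U'|$. We use the second one to show that $\mathbf G$ is almost block diagonal with respect to the cells.

For $\sigma\notin U'$, write $\sigma_Y=u+u'$, where $u$ is the part on the only selected cell touched by $\sigma$, and $u=0$ if there is none. Then $|u'|^2\le e_\sigma$. In the nuclear norm, we get $\|\sigma_Y\sigma_Y^\top-uu^\top\|_*\le2\sqrt{e_\sigma}$. Hence, $\mathbf G$ is within $2\sum_\sigma\sqrt{e_\sigma}$ of a block diagonal matrix.

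Taking the block diagonal part is an average of conjugations by sign matrices, so it does not increase the nuclear norm. By Lemma 6.1, the block diagonal part $\mathbf D$ of $\mathbf G$ thus satisfies
$$
\|\mathbf G-\mathbf D\|_*\le4\sum_\sigma\sqrt{e_\sigma}\le4N\sqrt E\,\varepsilon.
$$

Since $U\subset U'$, the matrix $\mathbf D$ has at least $nb/i$ eigenvalues of size at least $1/(4E^2)$. By the Eckart–Young–Mirsky theorem, its nuclear distance to any matrix of rank at most $|U'|$ is at least $(nb/i-|U'|)/(4E^2)$. Using $4^i\le\sqrt E$ and (5.1), we arrive at
$$
nb/i\le|U'|+16NE^{5/2}\varepsilon\le|U'|+4^{-i}N.
$$
The expectation of $n$ is at least $2^{-i}M/4$. An element $\sigma$ touches two selected cells with probability at most $\min\{1,4^{-i}t_\sigma^2\}$. Take expectations, insert the bound on $|U|$, and multiply by $2^i$. ∎

**Theorem 6.4.** *Let $d=1$, $X$ quasi-uniform, $r\le1/8$ and $N$ large, and assume (2.2). Every $s$-compressing orthonormal basis satisfies*
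$$
s\gtrsim Np\log\big(2+\log(N/p)\big).
$$

*Proof.* As noted above, we may assume (6.1). Since $b\gtrsim\log N\ge\log M$, the upper limit in (6.2) is at least a multiple of $\log M$. The sum of $1/i$ over this range is therefore at least $\log(2+\log M)-C$.

For every $t\ge0$, we have $\sum_i\min\{2^i,2^{-i}t^2\}\le4t$. Summing Lemma 6.3 over $i$ and applying Lemma 6.1 gives
$$
\log(2+\log M)\lesssim1+\sqrt\chi+\chi\lesssim\chi,
$$
where the last step uses $\chi\ge1/8$. Finally, $M\ge N/p$ and $b\sim p$. ∎

Theorems 4.2, 5.5 and 6.4 combine to our main result.

**Corollary 6.5.** *Let $X$ be quasi-uniform, $r\le1/(8\sqrt d)$ and $N$ large, and assume (2.2). For both the spectral and the Frobenius norm,*
$$
\min_{\Sigma\ \mathrm{orthonormal}}\ \max_{\mathcal K\in\mathcal A_r^+}\ \min\big\{\operatorname{nnz}(\mathbf S):\|\mathbf K^\Sigma-\mathbf S\|\le\varepsilon\big\}\sim Np^d\Lambda.
$$
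*Graded samplets attain this order with a kernel-independent pattern.*

## 7. Cholesky factorization

We count fill-in symbolically, that is, without numerical cancellation. Given a symmetric matrix and an ordering, the column $\sigma$ of the factor has an entry in a later row $\sigma'$ exactly if the graph of the matrix joins them by a path whose interior vertices precede $\sigma$. These entries define the *filled graph*, which is chordal, see [19].

The *work* is the sum of the squared column counts of the factor. A ridge parameter does not affect these quantities. We first track the dependence on $p$ for samplets of constant degree in nested dissection order [9, 11].

**Theorem 7.1.** *Let $d\ge2$ and $X$ be quasi-uniform, and assume (2.2). There are a samplet basis, a pattern and an ordering which give a Frobenius error at most $\varepsilon$ for all $\mathcal K\in\mathcal A_r$ and the work $\mathcal O(N^{3-3/d}p^3)$. For $d\ge3$, the factor has $\mathcal O(N^{2-2/d}p^2)$ entries.*

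*Proof.* Apply the construction of Section 3.2 to the tree of dyadic cubes of sides $2^{-j}$, $0\le j\le J':=\lfloor\log_2(N^{1/d}/p)\rfloor$, with the constant degree given by $q+1=\lceil\bar p\rceil$. Each cube carries $\mathcal O(p^d)$ basis elements. Let $\eta:=d/r$ and discard the entries with $\operatorname{dist}(Q,Q')\ge\eta\max\{\ell(Q),\ell(Q')\}$. Lemma 4.1 bounds the error by $\varepsilon$.

Let $Q^*:=\{x\in\Omega:\operatorname{dist}(x,Q)<\eta\,\ell(Q)\}$. The *host* of an element of $Q$ is the smallest dyadic cube containing $Q^*$. We order the basis by increasing size of the hosts. For a retained entry, the two sets $Q^*$ intersect, so the two hosts are nested.

Consider an element $\sigma$ whose host $A$ has side $2^{-j}$. Along a path from $\sigma$ through earlier elements, all hosts stay inside $A$. Hence, each entry in the column $\sigma$ belongs to a cube $Q$ for which $Q^*$ meets $A$ but lies in no dyadic son of $A$.

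Such cubes of side $2^{-j'}\le2^{-j}$ are within distance $\mathcal O(2^{-j'})$ of the boundary of a son of $A$. There are $\mathcal O(2^{(j'-j)(d-1)})$ of them. Each coarser level contributes $\mathcal O(1)$ cubes. With $k:=J'-j$, the cube $A$ thus hosts $\mathcal O(p^d2^{k(d-1)})$ columns, each having $\mathcal O(p^d(2^{k(d-1)}+J'))$ entries.

The sum of the $t$-th powers of the column counts is therefore at most a multiple of
$$
p^{(t+1)d}\sum_{k=0}^{J'}2^{J'd-k}\big(2^{k(d-1)}+J'\big)^t.
$$
If $t(d-1)>1$, this is $\mathcal O\big((p^d2^{J'(d-1)})^{t+1}\big)=\mathcal O\big((N^{1-1/d}p)^{t+1}\big)$. Take $t=2$ for the work and $t=1$ for the entries. ∎

**Theorem 7.2.** *Let $d\ge2$, $X$ quasi-uniform, $r\le1/(8\sqrt d)$ and $N$ large, and assume (2.2) with $a=1$. For every orthonormal basis $\Sigma$, there is $\mathcal K\in\mathcal A_r^+$ with the following property. For every symmetric $\mathbf S$ with $\|\mathbf K^\Sigma-\mathbf S\|_F\le\varepsilon$ and every ordering, the filled graph contains a clique of size $\gtrsim N^{1-1/d}p$. In particular, the factor has $\gtrsim N^{2-2/d}p^2$ entries, and the work is $\gtrsim N^{3-3/d}p^3$.*

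*Proof.* We use the cells of Section 5.2. For each pair $\{B,B'\}$ of cells with a common face, apply Lemma 5.4 to all points of $B\cup B'$, with $z_0$ the center of that face. This gives a test system whose weights $v$ equal $e^{-4C_1b}v_1$, where
$$
v_1(\sigma,\sigma'):=\sum_{\{B,B'\}}\mu_\sigma(B\cup B')\,\mu_{\sigma'}(B\cup B'),\qquad\sum_{\sigma,\sigma'}v_1(\sigma,\sigma')\le EN.
$$

Let $\lambda:=(\varepsilon^2/N)^{1/3}$, and call an entry of $\mathbf K^\Sigma$ *small* if its modulus is at most $\lambda\sqrt{v_1}$. By Lemma 5.2, an entry with $v_1>0$ is small with probability at most $E\lambda$. We fix a realization in which the small entries have total $v_1$-weight at most $E^2\lambda N$. Since $N\varepsilon\le1$, every $\mathbf S$ as in the statement then satisfies
$$
\sum_{\mathbf S_{\sigma,\sigma'}=0}v_1(\sigma,\sigma')\le E^2\lambda N+\frac{\varepsilon^2}{\lambda^2}\le2E^2(N\varepsilon)^{2/3}\le2E^2\sqrt{N\varepsilon}\le\sqrt N.\tag{7.1}
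$$

A chordal graph on $N$ vertices has a clique whose removal leaves components with at most $N/2$ vertices [10]. We apply this to the filled graph and group the components. The result is a partition $\Sigma=\Sigma_0\cup\Sigma_1\cup\Sigma_2$, where $\Sigma_0$ is a clique, $|\Sigma_1|,|\Sigma_2|\le2N/3$, and $\mathbf S$ vanishes on $\Sigma_1\times\Sigma_2$. If $|\Sigma_0|>N/12$, we are done. Otherwise, $|\Sigma_1|,|\Sigma_2|\ge N/4$.

Set $n_k(B):=\sum_{\sigma\in\Sigma_k}\mu_\sigma(B)$, so that $n_0(B)+n_1(B)+n_2(B)=|B|$. By (7.1),
$$
\sum_{\{B,B'\}}n_1(B\cup B')\,n_2(B\cup B')\le\sqrt N.\tag{7.2}
$$
In particular, the Cauchy–Schwarz inequality gives $\sum_B\min\{n_1(B),n_2(B)\}\le N^{3/4}\le N/8$. Let $\mathcal B$ be the set of cells with $n_1(B)\ge n_2(B)$. It follows that $\mathcal B$ and its complement each contain at least $N/8$ points, and hence $\gtrsim M^d$ cells.

Join each cell in $\mathcal B$ to each cell outside $\mathcal B$ by adjusting one coordinate after the other. A face is crossed by at most $M^{d+1}$ of these paths. There are thus $\gtrsim M^{d-1}$ adjacent pairs with $B\in\mathcal B$ and $B'\notin\mathcal B$.

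If such a pair satisfies $n_0(B)\le|B|/2$ and $n_0(B')\le|B'|/2$, then $n_1(B)n_2(B')\gtrsim b^{2d}$. By (7.2), this happens for at most $\mathcal O(\sqrt N\,b^{-2d})=\mathcal O(M^{d-1}b^{-d-1})$ pairs, a negligible fraction. As each cell lies in at most $2d$ pairs, $\gtrsim M^{d-1}$ cells satisfy $n_0(B)>|B|/2$. We conclude that
$$
|\Sigma_0|=\sum_Bn_0(B)\gtrsim M^{d-1}b^d\sim N^{1-1/d}p.
$$
Finally, the columns of a clique of size $n$ have at least $n,n-1,\ldots,1$ entries. This gives the two remaining bounds. ∎

## 8. Conclusion

For tolerances in the range (2.2), the factor $\log N$ in samplet matrix compression can be avoided by grading the vanishing moments. It disappears for $d\ge2$ and becomes a double logarithm for $d=1$, on arbitrary point sets. On quasi-uniform points and for $r\le1/(8\sqrt d)$, these counts are optimal in the worst case among all orthonormal bases. Under the same assumptions, with $d\ge2$ and a Frobenius tolerance $\varepsilon\le1/N$, samplets with nested dissection already achieve the optimal work of a symbolic factorization.

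We have not analyzed the cost of assembling the graded matrix, and the constants have not been optimized. The proof of Theorem 6.4 relies on orthogonality. It remains open whether a well-conditioned biorthogonal pair can avoid the double logarithm.

## References

1. B. Alpert, G. Beylkin, R. Coifman, V. Rokhlin. Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.* 14 (1993).
2. S. Avesani, M. Babay, A. Kunoth, M. Multerer. Compressed multiscale kernel collocation and physics-informed kernel learning for elliptic BVPs. arXiv:2611.02832.
3. S. Avesani, R. Kempf, M. Multerer, H. Wendland. Multiscale scattered data analysis in samplet coordinates. arXiv:2409.14791.
4. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97 (1986).
5. G. Beylkin, R. Coifman, V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44 (1991).
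6. S. Börm. *Efficient Numerical Methods for Non-local Operators.* EMS, 2010.
7. G.-S. Cheon, B. Shader. Sparse orthogonal matrices and the Haar wavelet. *Discrete Appl. Math.* 101 (2000).
8. W. Dahmen, H. Harbrecht, R. Schneider. Compression techniques for boundary integral equations: asymptotically optimal complexity estimates. *SIAM J. Numer. Anal.* 43 (2006).
9. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10 (1973).
10. J. Gilbert, D. Rose, A. Edenbrandt. A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5 (1984).
11. H. Harbrecht, M. Multerer. A fast direct solver for nonlocal operators in wavelet coordinates. arXiv:2007.01541.
12. H. Harbrecht, M. Multerer. Samplets: A new paradigm for data compression. arXiv:2107.03337.
13. H. Harbrecht, L. A. Rosi. Optimal compression of kernel matrices by interpolets with application to high-dimensional approximation. arXiv:2608.22560.
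14. A. Hoffman, M. Martin, D. Rose. Complexity bounds for regular finite difference and finite element grids. *SIAM J. Numer. Anal.* 10 (1973).
15. Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson, C. Zhang. On linear-algebraic notions of expansion. Preprint, 2022.
16. R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16 (1979).
17. G. Morton. A computer oriented geodetic data base and a new technique in file sequencing. IBM technical report, 1966.
18. N. Pippenger. Superconcentrators of depth 2. *J. Comput. System Sci.* 24 (1982).
19. D. Rose, R. Tarjan, G. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5 (1976).
20. S. Sauter. Variable order panel clustering. *Computing* 64 (2000).
21. F. Schäfer, T. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19 (2021).
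22. J. Tausch. A variable order wavelet method for the sparse representation of layer potentials in the non-standard form. *J. Numer. Math.* 12 (2004).
23. J. Tausch, J. White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comput.* 24 (2003).
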